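# Optimal Resolution for Counting the Modes of a Deconvolved Density

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ copies of a variable with unknown density $f$ are observed with standard normal error, and that a lower confidence bound, valid for every $f$, is wanted for the number of modes. Carroll and Hall (1988) showed that a density with $k$ bounded derivatives can be estimated only at rate $(\log n)^{-k/2}$, and suggested that its number of modes might be much easier to learn. This article shows that a fixed number of modes can be certified uniformly over that class just when the troughs between them have depth of order at least $(\log n)^{-\min(k,3)/2}$. In this sense modes are never easier than the density, and are harder when $k>3$. There is also a sharp resolution limit. Let a mode emerge from a generic shoulder, or by generic symmetric splitting, in a smooth positive density whose derivative has heavier than normal tails. Then the mode can be certified if its distance from the adjacent antimode is asymptotically greater than $2\pi/(\log n)^{1/2}$, and cannot if it is asymptotically less. A single bound, with no bandwidth, attains these limits. Versions are given for Cauchy and other very smooth errors.

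KEY WORDS: Band-limited functions; Deconvolution; Measurement error; Multimodality; One-sided inference; Rates of convergence.

## 1. INTRODUCTION

Let $Y=X+Z$, where $X$ has unknown density $f$, and the error $Z$ is independent of $X$ and has known characteristic function $\phi_Z$. An investigator holding a sample $Y_1,\ldots,Y_n$ may care less about the values of $f$ than about whether it has a second peak. We ask how pronounced a mode must be before the sample can establish that it exists.

The question arises whenever $f$ is a prior density, or the density of a mismeasured covariate, and the data are used to choose a model for it. Carroll and Hall (1988) found that with normal errors a density with $k$ bounded derivatives cannot be estimated faster than $(\log n)^{-k/2}$; see also Fan (1991). They named two quantities that might fare much better: conditional moments of $X$ given $Y$, and the number of modes. For the conditional mean they were right (Zhang 1997). We examine the number of modes.

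Even without errors, only lower confidence bounds for this number are possible. Donoho (1988) showed this, and obtained such bounds by minimizing over a Kolmogorov neighborhood of the data. We use his device, which Ignatiadis and Wager (2022) applied to other functionals of a prior. In deconvolution, Meister (2009) tested monotonicity at a given point under smoothness assumptions, and Balabdaoui, Bissantz, Bissantz, and Holzmann (2010) proposed tests for the number of modes. The closest work is that of Schmidt-Hieber, Munk, and Dümbgen (2013). Their multiscale intervals of increase and decrease bound the number of modes from below, but require $\phi_Z$ to decay polynomially. We know of no earlier optimal rate or constant for counting modes under normal errors.

We show that the depth of trough needed to certify a fixed number of modes, over densities with $k$ bounded derivatives, has exact order $(\log n)^{-\min(k,3)/2}$. Smoothness beyond three derivatives does not improve this order. For $k\ge4$, under a sufficiently small bound on the third derivative, we also find the exact constant.

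Behind this lies a resolution limit like Rayleigh's in optics. Consider a smooth positive density whose derivative has heavier than normal tails, and in which a mode has just emerged in one of the two generic ways described in Section 2. If $w$ is the distance from the mode to its antimode, in units of the error standard deviation, the sample size needed is
$$n=\exp\{(1+o(1))\,4\pi^2/w^2\},\qquad w\to0 .$$
Neither the height nor the curvature of the density enters the leading term. More generally, for a cluster of critical points of any finite order, we determine exactly how many can be certified. The answer is given by the positivity of a differential operator on an interval.

These statements concern bounds that are valid for all densities. The true density may be very smooth, but the investigator is not allowed to assume so.

Section 2 treats normal errors and Section 3 other very smooth errors. Proofs are in the Appendix.

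## 2. COUNTING MODES WHEN ERRORS ARE NORMAL

Let $Z$ be $N(0,1)$, and put $T_n=(\log n)^{1/2}$. This is the frequency at which $\phi_Z$ falls to $n^{-1/2}$.

Call $c_1<\cdots<c_{2m-1}$ *cuts* for a density if some version of it is nondecreasing on $(-\infty,c_1)$, nonincreasing on $(c_1,c_2)$, and so on alternately. These intervals are its *rising* and *falling pieces*. The number of modes $M(f)$ is the least such $m$, or $\infty$ if there is none. Fix $0<\alpha<1$. A statistic $\tilde M$ is an *honest bound* if
$$\limsup_{n\to\infty}\ \sup_f P_f\{\tilde M>M(f)\}\le\alpha,\tag{2.1}$$
the supremum being over all densities.

As in Carroll and Hall (1988), $C_k(B)$ consists of the $k$-times differentiable densities with $f\le B$ and $|f^{(k)}|\le B$. Let $C_k(B,m,\delta)$ be the subclass having $m$ modes of depth $\delta$. This means that there are points $a_1<b_1<a_2<\cdots<b_{m-1}<a_m$ with
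$$f(b_i)\le\min\{f(a_i),f(a_{i+1})\}-\delta\quad\text{for each }i.$$
Throughout, $k\ge1$, $m\ge2$, and $B>0$ are fixed when this class is used, and $\kappa=\min(k,3)$.

**Theorem 1.** There is a constant $c>0$ such that, with $\delta_n=cT_n^{-\kappa}$, every honest bound satisfies
$$\limsup_{n\to\infty}\ \inf_{f\in C_k(B,m,\delta_n)}P_f(\tilde M\ge m)\le\alpha.\tag{2.2}$$
With $\delta_n=cT_n^{-k}$, this holds even if (2.1) is required only over $C_k(B)$.

A bound attaining the rate is defined as follows. Let $F_f$ be the distribution function of $Y$ under $f$, let $\hat F$ be the empirical distribution function, and put $\epsilon_n=(n^{-1}\log n)^{1/2}$. Set
$$\hat M=\min\{M(\tilde f):\ \sup|F_{\tilde f}-\hat F|<\epsilon_n\},\tag{2.3}$$
with $\min\emptyset=\infty$. The inequality $P(\sup|\hat F-F_f|\ge\epsilon)\le2e^{-2n\epsilon^2}$ (Massart 1990) gives $P_f\{\hat M>M(f)\}\le2n^{-2}$ for every $f$. Thus $\hat M$ is honest.

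**Theorem 2.** There is a constant $C$ such that, with $\delta_n=CT_n^{-\kappa}$ and $n$ large,
$$\inf_{f\in C_k(B,m,\delta_n)}P_f(\hat M\ge m)\ge1-2n^{-2}.\tag{2.4}$$

To obtain sharp thresholds, we follow a sequence of densities $f_n$ as modes emerge at a point $x_0$. The conditions are these.

(C1) The densities $f_n$ and $f$ have $d+1$ bounded continuous derivatives, and $f_n^{(l)}\to f^{(l)}$ uniformly for $0\le l\le d+1$. The limit $f$ is positive. Its derivative has a zero of order $d\ge2$ at $x_0$, and a finite number $s$ of other zeros, all simple.

(C2) For some $x_n\to x_0$ and $w_n\to0$, the functions $v_n(u)=w_n^{-d}f_n'(x_n+w_nu)$ converge pointwise. The limit $P$ is then a polynomial of degree $d$.

(C3) There is an $x_*$ such that, for each $\eta>0$, we have $|f_n'(x)|\ge c_\eta e^{-\eta x^2}$ for all $|x|\ge x_*$ and all $n$, where $c_\eta>0$.

Let $\mathcal G_\tau$ be the class of complex functions whose Fourier transforms are infinitely differentiable with compact support in $(-\tau/2,\tau/2)$. Define $r(\tau)$ to be the least degree of a nonzero real polynomial $Q$, having only real zeros, such that
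$$\int Q(u)P(u)|G(u)|^2\,du\ge0\quad\text{for all }G\in\mathcal G_\tau.\tag{2.5}$$
By Parseval's identity, (2.5) says that the differential operator with symbol $QP$ is nonnegative on an interval of length $\tau$ with clamped ends. Multiplying by a polynomial to remove sign changes is a classical device in moment problems (Karlin and Studden 1966).

The function $r$ is nondecreasing and is at most the number of sign changes of $P$. Translating $G$ toward $\pm\infty$ shows that $QP$ has even degree and positive leading coefficient. Hence $r(\tau)$ has the parity of $d$, and $s+r(\tau)$ is odd.

**Theorem 3.** Assume (C1) and (C2). Suppose that $w_nT_n\to\tau\in(0,\infty)$, where $r$ is continuous at $\tau$, and put $m=\{s+r(\tau)+1\}/2$. Then
$$P_{f_n}(\hat M\ge m)\to1.$$
If (C3) also holds, every honest bound satisfies
$$\limsup_{n\to\infty}P_{f_n}(\tilde M>m)\le\alpha.$$

Thus exactly $r(\tau)$ turning points of the cluster can be certified. In the two generic cases the threshold is one wavelength at frequency $T_n$.

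**Corollary.** Assume (C1) and (C3), and one of the following.

(a) *Shoulder:* $d=2$, and $f_n'$ has two zeros tending to $x_0$, a distance $w_n$ apart.

(b) *Symmetric splitting:* $d=3$, and $f_n'$ has three equally spaced zeros tending to $x_0$, with spacing $w_n$.

Let $w_nT_n\to\tau\in(0,\infty)$. If $\tau>2\pi$, then $P_{f_n}\{\hat M=M(f_n)\}\to1$. If $\tau<2\pi$, every honest bound satisfies $\limsup P_{f_n}\{\tilde M\ge M(f_n)\}\le\alpha$.

The extremal problem in case (a) is that of finding the band-limited density of least variance, solved by Bohman (1960). In case (b) it is Euler's buckling problem for a clamped column. Other clusters can have other thresholds. For $P(u)=u^4-1$, the jump of $r$ occurs at the first positive root $4.730\ldots$ of the clamped beam equation $\cos\tau\cosh\tau=1$. Mode and antimode must then be about $9.46/T_n$ apart.

For an example, mix equally two standard logistic densities centered at $\pm\mu$. The critical points are $0$ and the solutions of $\cosh x=\cosh\mu-2/\cosh\mu$. The mixture is bimodal when $\mu>\mu_0=\log(2+\sqrt3)$, and $w^2\sim3\sqrt3(\mu-\mu_0)$ as $\mu\downarrow\mu_0$. Certifying bimodality therefore requires
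$$\log n\sim\frac{4\pi^2}{3\sqrt3\,(\mu-\mu_0)},$$
although within the parametric family $\mu$ is estimable at rate $n^{-1/2}$.

For $k\ge4$ the shoulder is least favorable, which gives an exact minimax constant.

**Theorem 4.** Let $k\ge4$, and restrict the infima in (2.2) and (2.4) to densities with $|f'''|\le A$. Here $A>0$ is sufficiently small, depending on $k$, $B$, and $m$. Put $\delta_n=CT_n^{-3}$. If $0<C<2\pi^3A/3$, then (2.2) holds for every honest bound. If $C>2\pi^3A/3$, then (2.4) holds for large $n$.

## 3. COUNTING MODES FOR GENERAL ERRORS

When $\phi_Z$ decays exponentially, the error distribution enters the thresholds only through the frequency at which $|\phi_Z|$ reaches $n^{-1/2}$.

**Theorem 5.** Suppose that $\phi_Z$ is Lipschitz and has no zeros, and that $-\log|\phi_Z(t)|\sim\nu|t|^\beta$ as $|t|\to\infty$, where $\nu,\beta>0$. Suppose also that, for every $l$,
$$|\phi_Z^{(l)}(t)|\le C_l|t|^{C_l}|\phi_Z(t)|\quad\text{for }|t|\ge1.$$
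Put $T_n=\{(\log n)/(2\nu)\}^{1/\beta}$. Replace the inequality in (C3) by $|f_n'(x)|\ge c(1+|x|)^{-q}$, for some $c,q>0$. Then Theorems 1–4 and the Corollary remain true.

For standard Cauchy errors the resolution limit in the Corollary is $4\pi/\log n$, and for standard logistic errors it is $4\pi^2/\log n$.

## 4. DISCUSSION

For a fixed $f\in C_k(B)$ with finitely many modes, Theorem 2 shows that $\hat M$ is exactly right with probability tending to 1. In this pointwise sense the suggestion of Carroll and Hall is correct. The difficulty lies in the sample size needed, which is exponential in the inverse square width of an emerging mode when errors are normal.

The ceiling at three derivatives is the price of honesty over all densities. If $f\in C_k(B)$ is assumed, the minimum in (2.3) may be restricted to that class. Then (A.1) below and Taylor's theorem give $\sup|\tilde f-f|=O(T_n^{-k})$, so depth of order $T_n^{-k}$ suffices. By Theorem 1 this order is best possible, and it is the rate for the density itself.

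Some cases remain open. When the tails of $f$ are normal or lighter, the first half of Theorem 3 still applies, but we have not shown it to be sharp. Exact minimax constants for $k\le3$ are not determined here, and errors with polynomially decaying $\phi_Z$ are not treated.

## APPENDIX: PROOFS

Write $\mathcal S$ for the real Schwartz space. The *spectrum* of a function is the support of its Fourier transform. Fix an even probability density $\rho\in\mathcal S$ with spectrum in $[-1,1]$ and $\rho(0)>0$. Positive constants $c$ and $C$ may change from line to line.

Say that $\tilde f$ is *close* to $f$ if $\sup|F_{\tilde f}-F_f|\le2\epsilon_n$. With probability at least $1-2n^{-2}$, every density admitted in (2.3) is close to the true one. To prove $\hat M\ge m$, it therefore suffices to rule out close densities with at most $2m-3$ cuts.

### A.1 Four Lemmas

**Lemma 1.** Fix $0<\theta<1$ and an integer $R$. Let $f$ have a bounded derivative, and let $\tilde f$ be close to $f$ and have at most $R$ cuts. The following hold for large $n$, with constants depending only on $\theta$ and $R$.

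(i) Let $K\in\mathcal S$ have spectrum in $[-\theta T_n,\theta T_n]$, and be nonnegative on the rising pieces of $\tilde f$ and nonpositive on the falling pieces. Then $\int Kf'\ge-n^{-c}\int|K'|$.

(ii) If $(a,b)$ lies in a rising piece of $\tilde f$, then
$$f(a)-f(b)\le C\sum_{e\in\{a,b\}}\int(1+T_n|x-e|)^{-5}|f'(x)|\,dx+Cn^{-c}.$$
If it lies in a falling piece, the same bound holds for $f(b)-f(a)$.

*Proof.* Take $\theta<\theta'<1$ and a smooth even $\chi$, equal to 1 on $[-\theta,\theta]$ and 0 outside $[-\theta',\theta']$. Let $L$ and $J$ have transforms $\chi(t/T_n)$ and $\chi(t/T_n)/\phi_Z(t)$. Then $L*(\tilde f-f)=J'*(F_{\tilde f}-F_f)$.

The $L^1$ norm of a function is at most a constant times the sum of the $L^2$ norms of its transform and of the derivative of its transform. Hence $\int|J'|\le n^{\theta'^2/2+o(1)}$, and
$$\sup|L*(\tilde f-f)|\le n^{-c}.\tag{A.1}$$
Since $K'*L=K'$, we obtain $|\int K'(\tilde f-f)|\le n^{-c}\int|K'|$.

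Integration by parts on each piece gives $-\int K'\tilde f\ge0$. The boundary terms vanish even if $\tilde f$ is unbounded, because $K(c_j)=0$ and a monotone integrable function is $o(|x-c_j|^{-1})$ near $c_j$. As $\int Kf'=-\int K'f$, (i) follows.

For (ii), put $S(x)=2\int_0^x\rho$ and $T=T_n/(2R+2)$. Let $\sigma_j=1$ if $c_j\le a$, and $\sigma_j=-1$ if $c_j\ge b$. Define
$$K(x)=\tfrac12[S\{T(x-a)\}-S\{T(x-b)\}]\prod_jS\{\sigma_jT(x-c_j)\}.$$
This function has the signs required in (i) and spectrum in $[-T_n/2,T_n/2]$. Also $\int|K'|\le C$, since each factor is bounded by 1 and has total variation at most 2. Because $S$ approaches $\pm1$ faster than any power,
$$|K(x)-1_{(a,b)}(x)|\le C\{1+T_n\min(|x-a|,|x-b|)\}^{-5}.$$
Now apply (i) with $\theta=\frac12$. For a falling piece use $-K$. ∎

The right side in (ii) is $O(T_n^{-1})$ when $f'$ is uniformly bounded. So an interval across which $f$ rises or falls by a fixed amount must, for large $n$, meet a piece of $\tilde f$ of the same direction.

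**Lemma 2.** Let $f_n$ have a bounded derivative, and let $\tilde f_n$ be close to $f_n$ and have at most $R$ cuts. Suppose that $v_n\to P$ pointwise, that $|v_n(u)|\le C(1+|u|^d)$, and that $w_nT_n\to\tau\in(0,\infty)$, a continuity point of $r$. Then for each $\lambda>0$ and all large $n$, at least $r(\tau)$ cuts lie within $\lambda$ of $x_n$.

*Proof.* Suppose not, along a subsequence. Write the cuts as $x_n+w_nu_{nj}$, and put
$$Q_n(u)=\pm\prod_j\frac{u-u_{nj}}{1+|u_{nj}|},$$
with the sign that makes $Q_n$ positive on the rescaled rising pieces. Factors with $|u_{nj}|\to\infty$ tend to $\pm1$. Along a further subsequence, the coefficients of $Q_n$ therefore converge to those of a nonzero polynomial $Q$, with only real zeros and degree less than $r(\tau)$.

Choose $\tau'<\tau$ with $r(\tau')=r(\tau)$, and let $G\in\mathcal G_{\tau'}$. Lemma 1(i) applies to $K(x)=(Q_n|G|^2)\{(x-x_n)/w_n\}$, and gives
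$$w_n^{d+1}\int Q_n|G|^2v_n\ge-Cn^{-c}.$$
Since $w_n$ has logarithmic order, dominated convergence yields $\int QP|G|^2\ge0$. This contradicts the definition of $r(\tau')$. ∎

**Lemma 3.** If $0<\tau_1<\tau_2$, there is a $\xi\in\mathcal S$, with spectrum disjoint from $[-\tau_1,\tau_1]$, such that $P+\xi$ has exactly $r(\tau_2)$ zeros, all simple.

*Proof.* Let $Q$, of degree $r=r(\tau_2)$, satisfy (2.5) at $\tau_2$. Put $p=(d+r)/2$ and $[G,H]=\int QP\,G\bar H$. Let $\mathcal H$ be the Hilbert space of functions with spectrum in $[-\tau_1/2,\tau_1/2]$ and finite norm $\|G\|^2=\int(1+u^2)^p|G|^2$.

*Step 1: $[G,G]\ge c\|G\|^2$ on $\mathcal H$.* Multiplying by $\rho(\varepsilon u)/\rho(0)$ and letting $\varepsilon\to0$ shows that the form is nonnegative on $\mathcal H+\mathcal G_{\tau_2}$.

Suppose that $\|G_j\|=1$ and $[G_j,G_j]\to0$. A subsequence converges weakly to some $G\in\mathcal H$. Being band-limited, it also converges pointwise and boundedly. Since $QP\ge c(1+u^2)^p$ for large $|u|$, the limit is not zero.

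By the Cauchy–Schwarz inequality, $[G,H]=0$ for every $H\in\mathcal G_{\tau_2}$. So the spectrum of $QPG$ avoids $(-\tau_2/2,\tau_2/2)$. It also lies in $[-\tau_1/2,\tau_1/2]$, whence $G=0$, a contradiction.

The inequality just proved survives small changes in the coefficients of $Q$. We may therefore assume that its zeros $u_1,\ldots,u_r$ are simple, while retaining $[G,G]>0$ for nonzero $G\in\mathcal H$.

*Step 2: separation.* Let $\mathcal E$ consist of the functions in $\mathcal S$ with spectrum disjoint from $[-\tau_1,\tau_1]$. It is stable under multiplication by polynomials. Evaluations at the $u_j$ are linearly independent on $\mathcal E$, because a nontrivial exponential sum cannot vanish on an interval.

Choose $\xi_0\in\mathcal E$ with $\xi_0(u_j)=-P(u_j)$ for each $j$, and put $V=(P+\xi_0)/Q$. This function is smooth, and is asymptotic to a positive multiple of $|u|^{d-r}$ at infinity. Define
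$$\mathcal O=\{\zeta\in\mathcal S:V+\zeta>0\},\qquad\mathcal L=\{\zeta\in\mathcal S:Q\zeta\in\mathcal E\}.$$
If some $\zeta$ belongs to both sets, then $\xi=\xi_0+Q\zeta$ proves the lemma, since $P+\xi=Q(V+\zeta)$.

Suppose they are disjoint. The set $\mathcal O$ is nonempty, open, and convex, and $\mathcal L$ is a subspace. The Hahn–Banach theorem gives a tempered distribution $D$ that vanishes on $\mathcal L$ and is positive on $\mathcal O$.

*Step 3: properties of $D$.* Since $\mathcal E\subset\mathcal L$, the spectrum of $D$ lies in $[-\tau_1,\tau_1]$. Thus $D$ is an entire function of exponential type at most $\tau_1$. Since adding nonnegative members of $\mathcal S$ preserves $\mathcal O$, we have $D\ge0$.

Let $\chi$ be a smooth compactly supported function, with $0\le\chi\le1$ and $\chi=1$ on $\{V\le0\}$. For $\zeta_1\in\mathcal O$ and $0<t<1$, the function $t\zeta_1-(1-t)\chi V$ lies in $\mathcal O$. Letting $t\to0$ gives $\int D\chi V\le0$. Letting $\chi\uparrow1$ then gives
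$$\int D|V|<\infty,\qquad\int DV\le0.\tag{A.2}$$

Next take $L\in\mathcal S$ with transform equal to 1 near $[-\tau_1,\tau_1]$. The function $(u-u_j)L(u_j-u)$ lies in $\mathcal E$, so $L(u_j-\cdot)\in\mathcal L$. Hence $D(u_j)=(D*L)(u_j)=0$. As $D\ge0$, it follows that $D=Q^2D_1$, where $D_1\ge0$ is entire of type at most $\tau_1$. By (A.2), $\int(1+u^2)^pD_1<\infty$.

A nonnegative integrable function with spectrum in $[-\tau_1,\tau_1]$ equals $|G|^2$ for some $G$ with spectrum in $[-\tau_1/2,\tau_1/2]$ (Boas and Kac 1945). So $D_1=|G|^2$ with $G\in\mathcal H$. The spectra of $QD_1$ and $\xi_0$ are disjoint, and therefore
$$[G,G]=\int QD_1(P+\xi_0)=\int DV\le0.$$
Thus $G=0$ and $D=0$, a contradiction. ∎

**Lemma 4.** Let the densities $f_n$ satisfy $f_n(x)\ge c_\eta e^{-\eta x^2}$ for every $\eta>0$. Let $\Xi\in\mathcal S$ have spectrum disjoint from $[-\tau_1,\tau_1]$. Suppose that $w_nT_n\to\tau\in(0,\tau_1)$, that $x_n$ is bounded, and that $\gamma_n\to0$. Choose $\eta>0$ with $1+2\eta<\tau_1^2/\tau^2$, and put
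$$h_n(x)=\gamma_n\,\Xi\{(x-x_n)/w_n\}\,e^{-\eta(x-x_n)^2},\qquad\tilde f_n=\frac{f_n+h_n}{1+\int h_n}.$$
Then $\tilde f_n$ is a density for large $n$. The total variation distance between the laws of the sample under $f_n$ and $\tilde f_n$ tends to 0.

*Proof.* The lower bound on $f_n$ gives $|h_n|\le f_n/2$ for large $n$. The density $g_n$ of $Y$ under $f_n$ obeys lower bounds of the same form.

Let $f_Z$ be the error density. Completing the square, and then using Parseval's identity and the gap in the spectrum of $\Xi$, gives
$$|(h_n*f_Z)(y)|\le C\exp\Big\{-\frac{\eta(y-x_n)^2}{1+2\eta}-\frac{\tau_1^2}{2(1+2\eta)w_n^2}\Big\}.$$
Hence $I_n=\int(h_n*f_Z)^2/g_n=o(n^{-1})$.

Put $\mu_n=\int h_n$, so that $\mu_n^2\le I_n$. The chi-squared distance for one observation is $(I_n-\mu_n^2)/(1+\mu_n)^2=o(n^{-1})$. That for the whole sample therefore tends to 0. ∎

### A.2 Proof of Theorem 2

By the Landau–Kolmogorov inequality, all derivatives of order at most $k$ are bounded on $C_k(B)$ by a constant $B'$. Among the configurations defining $C_k(B,m,\delta_n)$, choose one maximizing $\sum f(a_i)-\sum f(b_i)$. A maximum exists because $f$ is continuous and tends to 0 at infinity. Each $a_i$ then maximizes $f$ between its neighbors, and each $b_i$ minimizes it.

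Call the $2m-2$ intervals between consecutive points *runs*. On a run $(a,b)$ we have $f'(a)=f'(b)=0$, and the oscillation of $f$ is $\Delta=|f(a)-f(b)|\ge\delta_n$.

Suppose that $\tilde f$ is close to $f$ and has at most $2m-3$ cuts. A *witness* for a run is a point in a piece of $\tilde f$ having the same direction as the run. The runs cannot all have witnesses in increasing order. For then $\tilde f$ would have $2m-2$ pieces falling and rising in turn, preceded by a rising piece and followed by a falling one, and so at least $2m-1$ cuts.

Some run thus contains no witness, and Lemma 1(ii) applies to it. Let $e$ be either endpoint. If $\kappa\le2$, then $|f'(x)|\le B'|x-e|^{\kappa-1}$, and so $\Delta\le CT_n^{-\kappa}$.

If $\kappa=3$, put $\gamma=|f''(e)|$. Within distance $\gamma/(2B')$ of $e$ we have $|f''|\ge\gamma/2$, so $f'$ has no other zero there. The run is at least this long, and $\Delta\ge\gamma^3/(16B'^2)$. Consequently
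$$|f''(e)|\le C\Delta^{1/3},\qquad|f'(x)|\le C\Delta^{1/3}|x-e|+B'|x-e|^2.\tag{A.3}$$
Lemma 1(ii) gives $\Delta\le C\Delta^{1/3}T_n^{-2}+CT_n^{-3}$, and again $\Delta\le CT_n^{-\kappa}$. This is impossible if the constant in $\delta_n$ is large enough. ∎

### A.3 Proofs of Theorem 3 and the Corollary

The derivatives $v_n^{(d)}(u)=f_n^{(d+1)}(x_n+w_nu)$ are uniformly bounded, and converge locally uniformly to $f^{(d+1)}(x_0)\ne0$. Apply Taylor's formula at 0. By (C2), the Taylor polynomial of degree $d-1$ converges pointwise, so its coefficients converge. It follows that $v_n\to P$ and $v_n'\to P'$ locally uniformly, and that $|v_n(u)|\le C(1+|u|^d)$. Moreover, for small $\lambda$, large $U$, and large $n$,
$$|v_n(u)|\ge c|u|^d\quad\text{for }U\le|u|\le\lambda/w_n.\tag{A.4}$$

Suppose that $\tilde f_n$ is close to $f_n$ and has at most $2m-3$ cuts. Take disjoint neighborhoods of $x_0$ and of the $s$ simple zeros of $f'$. In each of the latter, $f_n$ both rises and falls by fixed amounts, so $\tilde f_n$ has a cut there by Lemma 1. By Lemma 2, it has $r(\tau)$ more cuts near $x_0$. This makes $2m-1$ cuts, a contradiction that proves the first assertion.

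For the second, choose $\tau<\tau_1<\tau_2$ with $r(\tau_2)=r(\tau)$, and take $\xi$ from Lemma 3. Its integral $\Xi(u)=\int_{-\infty}^u\xi$ lies in $\mathcal S$ and has the same spectrum. Positivity of $f$, and integration of (C3), give the lower bound on $f_n$ needed in Lemma 4 for large $n$. Apply that lemma with $\gamma_n=w_n^{d+1}$. Then
$$w_n^{-d}(f_n+h_n)'(x_n+w_nu)=v_n(u)+\{\xi(u)-2\eta w_n^2u\,\Xi(u)\}e^{-\eta w_n^2u^2}.$$

We count the zeros of this derivative, taking $U$ large.

- On $|u|\le U$ it converges to $P+\xi$ together with its first derivative. It therefore has $r(\tau)$ zeros there, all simple.
- On $U\le|u|\le\lambda/w_n$ it has none, by (A.4).
- On $|x-x_n|\ge\lambda$, both $h_n'$ and $h_n''$ are $o(1)e^{-\eta(x-x_n)^2}$ uniformly. By (C1) and (C3), there are exactly $s$ zeros in this region, all simple.

Thus $M(\tilde f_n)=m$ for large $n$, and Lemma 4 gives
$$P_{f_n}(\tilde M>m)\le P_{\tilde f_n}\{\tilde M>M(\tilde f_n)\}+o(1).$$
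Theorem 3 follows from (2.1).

For the Corollary, let $x_n$ be the center of the cluster. The interpolation formula with remainder shows that (C2) holds, with $P$ proportional to $u^2-\frac14$ in case (a) and to $u^3-u$ in case (b). The count just made, with $h_n=0$, gives $M(f_n)=(s+d+1)/2$. It remains to show that $r(\tau)=d-2$ for $\tau\le2\pi$, and $r(\tau)=d$ for $\tau>2\pi$. Write $\psi$ for the transform of $G$.

In case (a), $r(\tau)=0$ just when $\int|\psi'|^2\ge\frac14\int|\psi|^2$ for all $\psi$. The least Dirichlet eigenvalue on an interval of length $\tau$ is $\pi^2/\tau^2$, so this holds just when $\tau\le2\pi$.

In case (b), $r(\tau)=1$ just when $\int(u-b)(u^3-u)|G|^2\ge0$ for some $b$ and all $G$. Reflection replaces $b$ by $-b$, so by averaging we may take $b=0$. The condition becomes $\int|\psi''|^2\ge\int|\psi'|^2$. Since $\psi'$ extends periodically with mean zero, Wirtinger's inequality gives $\int|\psi''|^2\ge(2\pi/\tau)^2\int|\psi'|^2$. Equality is approached by approximating $1+\cos(2\pi t/\tau)$. The threshold is again $2\pi$. ∎

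### A.4 Proof of Theorem 4

*Lower bound.* Start from a smooth positive density $f_*$, proportional to $x^{-2}$ in both tails, whose derivative has exactly $2m-3$ zeros, all simple. Arrange that $f_*'$ equals a constant $\gamma>0$ near a point $x_0$ to the left of the first mode.

Let $\omega$ be smooth, even, and compactly supported, with $\int\omega=0$ and $|\omega''|\le2$. Require that $\omega(u)=1-u^2$ near 0 and $\omega<1$ elsewhere. Define $f_{[t]}$ to equal $f_*$ away from $x_0$ and to satisfy
$$f_{[t]}'(x)=f_*'(x)-(1+t)\gamma\,\omega\{(x-x_0)/\ell\}.$$
For small $\ell$ and small $t\ge0$ this is a positive density. At $t=0$ it has a shoulder at $x_0$, where $|f_{[0]}'''|$ is greatest. For $t>0$ its derivative has two zeros near $x_0$, whose distance $w$ increases continuously from 0 with $t$.

Dilate the family so that it lies in $C_k(B)$ and the third derivative at the shoulder equals a given $A'<A$. This is possible when $A$ is small. The new trough has depth $\{1+o(1)\}A'w^3/12$.

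If $C<2\pi^3A/3$, choose $A'<A$ and $\tau<2\pi$ with $A'\tau^3/12>C$, and take $w=\tau/T_n$. For large $n$ the resulting density has $m$ modes and belongs to the class in the theorem. The Corollary gives (2.2).

*Upper bound.* Let $C>2\pi^3A/3$. Suppose that, along a subsequence, there are densities $f_n$ in the class and close densities $\tilde f_n$ with at most $2m-3$ cuts. Form the runs as in Section A.2. Passing to a further subsequence, we may assume that $T_n$ times the length of each run has a limit. Call the run *short* if this limit is finite, and *long* otherwise.

Consider a long run with endpoint $e$, and put $z_n(u)=f_n'(e+u/T_n)/(T_n\Delta)$. We have $z_n(0)=0$. By (A.3) and $\Delta\ge CT_n^{-3}$, both $z_n'(0)$ and $z_n''$ are bounded, while $z_n'''\to0$ uniformly. Every subsequential limit of $z_n$ is thus a polynomial.

On the side of 0 corresponding to the run, the indefinite integral of this polynomial is bounded by 1. So the polynomial is zero. By dominated convergence, the right side in Lemma 1(ii) is $o(\Delta)$. Hence every long run contains a witness.

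Now consider a short run with midpoint $x_n$ and length $w_n$. Along a subsequence, $w_nT_n\to\tau$ and $f_n'''(x_n)\to a$. The fourth derivatives are uniformly bounded, so
$$v_n(u)\to\tfrac12a(u^2-\tfrac14),\qquad|v_n(u)|\le C'(1+u^2),\qquad\Delta/w_n^3\to|a|/12.$$
It follows that $|a|\tau^3/12\ge C$. Since $|a|\le A$, we get $a\ne0$ and $\tau>2\pi$.

Choose $\lambda>0$ so small that, for every short run, $f_n'''$ is bounded away from 0 within $4\lambda$ of $x_n$. Then $f_n'$ has no further zero in that range. By Lemma 2, $\tilde f_n$ has two cuts within $\lambda$ of $x_n$, so the short run has a witness there.

Each adjacent run extends beyond distance $4\lambda$, and $|f_n'|$ is bounded away from 0 at distances between $\lambda$ and $2\lambda$ from $x_n$. By Lemma 1, its witness can be chosen in that range. All the runs now have witnesses in increasing order, which was shown in Section A.2 to be impossible. ∎

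### A.5 Proof of Theorem 1

Choose a smooth positive $f_0\in C_k(B/2)$ with $m-1$ modes and tails proportional to $x^{-2}$. Let it be constant near a point $x_0$ to the left of its first mode, at a level below that mode.

Take a nonzero $\Xi\in\mathcal S$ with spectrum disjoint from $[-2,2]$. Apply Lemma 4 to $f_0$, with $x_n=x_0$, $w_n=T_n^{-1}$, and $\gamma_n=\gamma w_n^k$. If $\gamma>0$ is small, then $\tilde f_n\in C_k(B)$ for large $n$.

There are points $u<u'$ with $\Xi(u)>\Xi(u')$. The points $x_0+w_nu$ and $x_0+w_nu'$, followed by the modes and antimodes of $f_0$, show that $\tilde f_n$ has $m$ modes of depth $cT_n^{-k}$. By Lemma 4,
$$P_{\tilde f_n}(\tilde M\ge m)\le P_{f_0}\{\tilde M>M(f_0)\}+o(1).$$
This proves the second assertion, and the first for $k\le3$. For $k\ge4$ the first assertion follows from Theorem 4. ∎

### A.6 Proof of Theorem 5

The form of the error distribution was used only in (A.1) and Lemma 4. Under the present assumptions, the argument for (A.1) gives $\int|J'|\le n^{\theta'^\beta/2+o(1)}$, which suffices.

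In Lemma 4 take $\eta=0$, so that $\int h_n=0$. The new tail condition makes $f_n$ and $g_n$ at least $c(1+|x|)^{-q}$, and the densities constructed in Sections A.4 and A.5 have tails of this kind. Rapid decay of $\Xi$ gives $|h_n|\le f_n/2$. It also makes $h_n'$ and $h_n''$ uniformly $o(1)(1+|x|)^{-q}$ on $|x-x_n|\ge\lambda$, so the count of zeros in Section A.3 is unchanged.

Let $N\ge q/2$ be an integer, and let $\hat h_n$ be the transform of $h_n$. This transform vanishes for $|t|\le\tau_1/w_n$, and its first $N$ derivatives are uniformly bounded. By Parseval's identity,
$$I_n\le C\sum_{l=0}^N\int|(\hat h_n\phi_Z)^{(l)}|^2\le C\int_{|t|\ge\tau_1/w_n}|t|^C|\phi_Z(t)|^2\,dt=n^{-(\tau_1/\tau)^\beta+o(1)}.$$
This is $o(n^{-1})$, as required. ∎
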